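\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[STLCT phase retrieval from finitely many window positions]{Sharp stability rates for STLCT phase retrieval from finitely many window positions in Gaussian shift-invariant spaces}
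\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known stability theorems for phase retrieval in the Gaussian shift-invariant space $V_\beta^\infty(\varphi)$ from the short-time linear canonical transform (STLCT) move the window along all of $\frac\beta2\Z$, or along a part of it that grows with the required accuracy. We determine what is possible when the window positions form a fixed finite set, not contained in an arithmetic progression of step at least $\beta$, and the coefficients obey a known bound. On every compact class of nonzero signals, the optimal error on a bounded interval at noise level $\delta$ is
$\delta\exp\big((\rho/\sigma+o(1))\sqrt{\log(1/\delta)}\big)$,
where $\sigma$ is the width of $\varphi$ and $\rho\ge0$ is computed from the zeros of the transforms. We also characterize when the error is $O(\delta)$. With two positions this happens at a signal exactly when its transform has no zero on or between the two measured lines. With three positions whose gaps are incommensurable it always happens. For the positions $\frac\beta2\{-N,\dots,N\}$ and signals with coefficients bounded by $M$ and a value of modulus at least $\gamma$ near the origin, Lipschitz stability has the threshold $N=\frac{2\sqrt2\sigma}{\beta}\sqrt{\log(M/\gamma)}+O(1)$. Below it, Lipschitz stability fails even at a signal that is bounded away from zero on the whole line. For this class and a fixed interval, the optimal number of phaseless samples for accuracy $\varepsilon$ has order $\sqrt{\log(1/\varepsilon)}$. All results include the Gabor transform.
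\end{abstract}

\maketitle

\section{Introduction}

In phase retrieval one tries to recover a function, up to a unimodular constant, from the moduli of linear measurements. In infinite dimensions the recovery is never uniformly Lipschitz stable \cite{AG,CCD}. Quantitative results therefore restrict the signal, and their strength depends on how much is measured. For the Gabor transform there is by now an extensive stability theory that uses the spectrogram on two-dimensional regions, see \cite{APTW,BDPTR,GR}. In a scanning experiment, however, each position of the window yields one line of the time--frequency plane, and only finitely many positions are visited.

Uniqueness from a few lines is well understood. If two entire functions have the same modulus on two parallel lines, then reflection in these lines shows that the difference of their zero divisors is periodic. Wellershoff \cite{W} used this to describe all such pairs of finite order, building on \cite{J,MW}, and proved uniqueness for three lines with incommensurable gaps. Liehr \cite{L}, who credits the three-line observation to Jaming, showed that a family of parallel lines gives uniqueness for Gabor phase retrieval in $L^2(\R)$ precisely when it is not contained in an equidistant family. Related results for circles appear in \cite{CP,P}. These theorems concern exact data.

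A natural setting for the study of noise is the Gaussian shift-invariant space
\[
V_\beta^\infty(\varphi)=\Big\{\sum_{k\in\Z}c_k\varphi(\cdot-\beta k):\ c\in\ell^\infty(\Z)\Big\},\qquad \varphi(t)=e^{-t^2/(2\sigma^2)}.
\]
Grohs and Liehr \cite{GL} recovered its elements from the spectrogram on $\frac\beta2\Z\times\R$. They proved Lipschitz stability on an interval under an anchor condition, which asks that $|f|\ge\gamma$ at a chain of points with bounded gaps. Cheng, Wu and Xian \cite{CWX} carried this theory over to the short-time linear canonical transform (STLCT) and improved the constants. The stability theorems of both papers use infinitely many window positions. Their algorithms use the positions $\frac\beta2\{-N,\dots,N\}$, and the guarantee for accuracy $\varepsilon$ on $[-s,s]$ requires
\begin{equation}\label{intro.N}
N\gtrsim s+\log(1/\varepsilon),
\end{equation}
see \cite[Theorem C]{GL} and \cite[Theorem 5.4]{CWX}. Thus the scan has to be extended without bound as the noise decreases, although the interval of interest stays the same.

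In this paper we find out how far \eqref{intro.N} can be relaxed when a bound on the coefficients is known. We fix a finite set $X$ of window positions that lies in no arithmetic progression of step at least $\beta$. Such a set determines every signal, see Theorem \ref{uniq.thm}. Our main result, Theorem \ref{main.thm}, identifies the optimal error at noise level $\delta$, on a bounded interval and for any compact class of nonzero signals, as
\begin{equation}\label{intro.rate}
\delta\exp\Big(\big(\tfrac{\rho}{\sigma}+o(1)\big)\sqrt{\log(1/\delta)}\Big).
\end{equation}
Here $\rho$ is the largest distance beyond the scanned strip up to which the zeros of a transform in the class can cancel the poles of an elliptic function that is imaginary on the measured lines. The theorem also characterizes Lipschitz stability. In particular, two positions do not give it in general, whereas three positions with incommensurable gaps do, see Corollary \ref{two.cor}.

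We then treat equispaced positions. For signals with coefficients bounded by $M$ and one anchor near the origin, Theorem \ref{thr.thm} shows that the scan $\frac\beta2\{-N,\dots,N\}$ is Lipschitz stable above the threshold
\begin{equation}\label{intro.thr}
N=\frac{2\sqrt2\,\sigma}{\beta}\sqrt{\log(M/\gamma)}+O(1)
\end{equation}
and is not Lipschitz stable below it. So neither term in \eqref{intro.N} is needed for an error that is linear in the noise, but no method can go below \eqref{intro.thr}. The example behind the lower bound satisfies $f\ge2\gamma$ on all of $\R$, so this loss of stability is not caused by gaps in the signal. Finally, Theorem \ref{sample.thm} shows that for the same class and a fixed interval, the optimal number of samples has order $\sqrt{\log(1/\varepsilon)}$. The guarantees in \cite{CWX,GL} use order $\log^{5/2}(1/\varepsilon)$ samples for the Gabor transform and $\log^3(1/\varepsilon)$ for a general STLCT. To our knowledge, no stability rate for a fixed finite scan was known in this setting. Our upper bounds rest on compactness. Unlike those of \cite{CWX,GL}, they come with neither explicit constants nor an efficient algorithm.

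Section \ref{prelim.sec} translates the problem into one about periodic entire functions. Section \ref{uniq.sec} treats uniqueness, and Section \ref{stable.sec} proves \eqref{intro.rate}. Section \ref{robust.sec} contains the threshold and the sample count. The proofs of the auxiliary results are in Appendix \ref{app}.

\section{Preliminaries}\label{prelim.sec}

We fix $\sigma,\beta>0$ throughout. The letter $C$ denotes a positive constant that may change from line to line. Unless stated otherwise, it may depend on the window positions, the interval and the signal class, but not on the noise level or on the index of a sequence.

\subsection{The STLCT of Gaussian shift-invariant signals}
Let $\mathbf A=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ be a real matrix with determinant $1$ and $b>0$. As in \cite{CWX}, we use the chirped window $\check\varphi(t)=e^{i\pi at^2/b}\varphi(t)$ and put
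\[
S^{\mathbf A}_{\check\varphi}f(x,\xi)=\frac1{\sqrt{ib}}\int_\R f(t)\overline{\check\varphi(t-x)}\,e^{\frac{i\pi}{b}(at^2-2\xi t+d\xi^2)}\,dt,
\qquad \cM_f=|S^{\mathbf A}_{\check\varphi}f|^2 .
\]
For $a=0$ and $b=1$, $\cM_f$ is the Gabor spectrogram. Given a finite set $X\subset\R$ and a compact interval $I$ of positive length, we compare measurements and signals by
\[
\Delta_X(f,g)=\max_{x\in X}\|\cM_f(x,\cdot)-\cM_g(x,\cdot)\|_{L^1(\R)},\qquad
d_I(f,g)=\min_{\tau\in\T}\|f-\tau g\|_{L^\infty(I)} .
\]
These are the distances used in \cite{CWX,GL}, with $X$ in place of $\frac\beta2\Z$.

Set $\lambda=\beta/(2\sigma^2)$ and $\ell_x=x+i\R$. A function on a vertical strip is called \emph{periodic} if it has the period $2\pi i/\lambda$. Its zeros and poles are counted modulo this period and with multiplicity. The substitution $w\mapsto e^{\lambda w}$ turns strips into annuli, so the maximum principle and the theorems of Montel and Hurwitz apply. If $H$ is periodic and holomorphic in a strip containing $\ell_x$, then
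\begin{equation}\label{cauchy}
H(w)=\sum_{k\in\Z}H_ke^{\lambda kw},\qquad |H_k|\le e^{-\lambda kx}\|H\|_x,\qquad\text{where } \|H\|_x:=\max_{\ell_x}|H| .
\end{equation}
We write $H^{[K]}$ for the sum over $|k|\le K$, and say that $H$ has degree at most $K$ if $H=H^{[K]}$. We also define
\begin{equation}\label{T.def}
\cT H(t)=\sum_{k\in\Z}H_ke^{\frac{\beta^2k^2}{4\sigma^2}}\varphi(t-\beta k)
=\varphi(t)\sum_{k\in\Z}H_ke^{-\frac{\beta^2k^2}{4\sigma^2}}e^{\beta kt/\sigma^2}.
\end{equation}

To a signal $f=\sum_kc_k\varphi(\cdot-\beta k)$ we attach the periodic entire function
\[
F(w)=\sum_{k\in\Z}c_ke^{-\frac{\beta^2k^2}{4\sigma^2}}e^{\lambda kw},
\]
so that $f=\cT F$. The functions attached to $g$, $f_n$, $g_n$ are written $G$, $F_n$, $G_n$. Let $\cB_M$ be the set of signals with $\|c\|_\infty\le M$. It is compact for coefficientwise convergence, which is the topology we use. Convergence $f_n\to f$ in $\cB_M$ implies that $f_n\to f$ and $F_n\to F$ locally uniformly. Finally, put
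\[
C_0=\sup_{x\in\R}\sum_{k\in\Z}e^{-\frac{(x-\beta k)^2}{4\sigma^2}},\qquad
[\Phi]_X=\max_{x\in X}\int_0^{2\pi/\lambda}|\Phi(x+iy)|\,dy .
\]

\begin{proposition}\label{basic.prop}
Let $f,g\in V_\beta^\infty(\varphi)$.
\begin{enumerate}
\item[(i)] With $u=(\xi-ax)/b$, we have
\begin{equation}\label{M.formula}
\cM_f(x,\xi)=\frac{\pi\sigma^2}{b}e^{-\frac{x^2}{2\sigma^2}}e^{-2\pi^2\sigma^2u^2}\,|F(x-2\pi i\sigma^2u)|^2 .
\end{equation}
The quantity $\Delta_X(f,g)$ does not depend on $\mathbf A$, and it is comparable to $[\,|F|^2-|G|^2]_X$ with constants depending only on $\sigma,\beta,X$.
\item[(ii)] If $f\in\cB_M$, then $\|F\|_x\le C_0Me^{x^2/(4\sigma^2)}$ for all $x$, and
\begin{equation}\label{tail}
\|F-F^{[K]}\|_x\le C_0M\exp\Big(\frac{x_*^2-(\beta K-x_*)^2}{4\sigma^2}\Big),\qquad |x|\le x_*\le\beta K .
\end{equation}
Conversely, a periodic entire function with $\|F\|_x\le Me^{x^2/(4\sigma^2)}$ for all $x$ is attached to a signal in $\cB_M$.
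\item[(iii)] If $H$ is periodic and holomorphic near $\ell_x$, then $\|\cT H\|_{L^\infty(I)}\le C\|H\|_x$ with $C=C(\sigma,\beta,I,x)$. If $\cT H=0$ on $I$, then $H=0$.
\end{enumerate}
\end{proposition}

Formula \eqref{M.formula} is a rewriting of \cite[Lemma 5.2]{CWX}. See Appendix \ref{basic.app} for the proof of the proposition.

\subsection{Scans and elliptic functions}
A \emph{scan} is a finite set $X\subset\R$ with at least two points. We write
\[
x_-=\min X,\qquad x_+=\max X,\qquad x_0=\tfrac12(x_-+x_+),\qquad x_*=\max\{|x_-|,|x_+|\},
\]
\[
\Omega_\rho=\{w\in\C:\ x_--\rho<\re w<x_++\rho\},\qquad \Omega=\Omega_0 .
\]
The differences of points of $X$ generate either a group $\alpha\Z$ with $\alpha>0$ or a dense subgroup of $\R$. The \emph{step} $\alpha(X)$ is $\alpha$ in the first case and $0$ in the second. Thus $\alpha(X)<\beta$ means that $X$ lies in no arithmetic progression of step at least $\beta$.

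Let $\cE_X$ be the set of nonconstant periodic meromorphic functions on $\C$ that are purely imaginary on $\ell_x$, away from poles, for every $x\in X$. When $\alpha=\alpha(X)>0$, let $\Gamma$ be the group generated by the translation by $2\pi i/\lambda$ and the reflections $w\mapsto2x-\overline w$ with $x\in x_-+\alpha\Z$. A \emph{symmetric divisor} is a $\Gamma$-invariant function $m:\C\to\{0,1,2,\dots\}$ whose support has no accumulation point. Its degree is the sum of its values over a period rectangle of the lattice $2\alpha\Z+\frac{2\pi i}{\lambda}\Z$.

\begin{proposition}\label{ell.prop}
Let $X$ be a scan with step $\alpha$.
\begin{enumerate}
\item[(i)] A periodic function that is meromorphic in an open strip containing $\overline\Omega$ and purely imaginary on all $\ell_x$, $x\in X$, extends to an element of $\cE_X\cup i\R$.
\item[(ii)] If $\alpha=0$, then $\cE_X$ is empty. If $\alpha>0$, then $\cE_X$ consists of the nonconstant elliptic functions with periods $2\alpha$ and $2\pi i/\lambda$ that satisfy $E(2x_--\overline w)=-\overline{E(w)}$. The pole orders of such a function form a symmetric divisor.
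\item[(iii)] Let $\alpha>0$ and let $m$ be a symmetric divisor. Some $E\in\cE_X$ has pole orders bounded by $m$ if and only if $\deg m\ge2$.
\end{enumerate}
\end{proposition}

The periodicity in (ii) comes from the reflection argument of \cite{L,MW,W}. The proof is in Appendix \ref{ell.app}.

\section{Uniqueness of STLCT phase retrieval from finitely many window positions}\label{uniq.sec}

In $L^2(\R)$, a scan with positive step never gives uniqueness \cite{AW,L}. In $V_\beta^\infty(\varphi)$ the situation is better. The growth of $F$ allows on average at most one zero per length $\beta$, as in the work of Gr\"ochenig, Romero and St\"ockler \cite{GRS}, which was applied to phase retrieval in \cite{G}. A function in $\cE_X$ has at least one pole per length $\alpha$. We need a finite form of this comparison with the correct constant. For $0<\alpha<\beta$ set
\[
\kappa_\alpha=\frac{2\sigma\alpha}{\sqrt{\beta(\beta-\alpha)}} .
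\]

\begin{lemma}\label{zero.lem}
Let $0<\alpha<\beta$, let $0\ne f\in\cB_M$, and let $E$ be a nonconstant elliptic function with periods $2\alpha$ and $2\pi i/\lambda$. If $FE$ has no pole in $\{|\re w|<R\}$, then
\[
R\le\kappa_\alpha\sqrt{\log\big(C_0M/\|F\|_0\big)}+C,\qquad C=C(\sigma,\beta,\alpha).
\]
\end{lemma}

We prove this in Appendix \ref{zero.app}.

\begin{theorem}\label{uniq.thm}
Let $X$ be a scan with $\alpha(X)<\beta$. If $f,g\in V_\beta^\infty(\varphi)$ and $\Delta_X(f,g)=0$, then $f=\tau g$ for some $\tau\in\T$.
\end{theorem}

\begin{proof}
We may assume $f+g\ne0$. The identity
\begin{equation}\label{polar}
|F|^2-|G|^2=\re\big(\overline{(F+G)}(F-G)\big)
\end{equation}
shows that $E=(F-G)/(F+G)$ is purely imaginary on $\ell_x$ for $x\in X$. Since $(F+G)E$ is entire, Proposition \ref{ell.prop}(ii) and Lemma \ref{zero.lem} exclude $E\in\cE_X$. Hence $E=i\theta$ with $\theta\in\R$, and $(1-i\theta)F=(1+i\theta)G$.
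\end{proof}

\begin{remark}
The condition on the step cannot be dropped. For $\alpha\ge\beta$ let $U(w)=\sum_ke^{-\alpha\beta k^2/(4\sigma^2)}e^{\lambda kw}$. This function is real on $\ell_0$, and $U(w+\alpha)=e^{\alpha\beta/(4\sigma^2)}e^{\lambda w}U(w)$. So $U(w+\pi i/\lambda)/U(w)$ is real on $\ell_x$ for all $x\in\alpha\Z$. It follows that the two linearly independent signals with coefficients $(1\pm i(-1)^k)e^{-\beta(\alpha-\beta)k^2/(4\sigma^2)}$ have the same measurements on $\alpha\Z\times\R$. This is a counterexample of the type found in \cite{AW}.
\end{remark}

\section{Stability of STLCT phase retrieval from finitely many window positions}\label{stable.sec}

A perturbation $F+\epsilon H$ leaves the measurements unchanged to first order when $H=FE$ with $E\in\cE_X$. By Lemma \ref{zero.lem}, such an $H$ always has poles, so it is not attached to a signal. But if the poles lie outside the scanned strip, then signals approximate $H$ very well inside it. We show in this section that this is the only obstruction to Lipschitz stability, and that the distance to the first pole determines the rate.

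\begin{definition}
Let $X$ be a scan and $0\ne f\in V_\beta^\infty(\varphi)$. We call $f$ \emph{exceptional} for $X$ if there is $E\in\cE_X$ such that $FE$ has no pole in $\Omega$ and $F^2E$ has no pole in $\overline\Omega$. The \emph{depth} of $f$ is
\[
\rho_X(f)=\sup\big(\{0\}\cup\{\rho>0:\ FE\text{ has no pole in }\Omega_\rho\text{ for some }E\in\cE_X\}\big).
\]
For a class $\cF$ of nonzero signals, $\rho_X(\cF)=\sup_{f\in\cF}\rho_X(f)$.
\end{definition}

Signals of positive depth are exceptional. By Proposition \ref{ell.prop}(ii), both notions depend on $X$ only through $x_-$, $x_+$ and $\alpha(X)$. If $\alpha(X)>0$, Proposition \ref{ell.prop}(iii) gives
\begin{equation}\label{depth.formula}
\rho_X(f)=\sup\big(\{0\}\cup\{\rho>0:\deg m_\rho\ge2\}\big),\qquad
m_\rho(z)=\min_{z'\in\Gamma z\cap\Omega_\rho}\ord_{z'}F .
\end{equation}
In view of \eqref{M.formula}, the depth is thus determined by the zeros of the STLCT.

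For $\cF\subset\cB_M$ we define the modulus of continuity
\[
\omega(\delta)=\sup\big\{d_I(f,g):\ f\in\cF,\ g\in\cB_{2M},\ \Delta_X(f,g)\le\delta\big\}.
\]
The choice $\cF=\{f\}$ describes stability at a single signal.

\begin{theorem}\label{main.thm}
Let $X$ be a scan with $\alpha(X)<\beta$, let $I$ be a compact interval of positive length, and let $\cF\subset\cB_M\setminus\{0\}$ be nonempty and compact. Then $\rho_X(\cF)<\infty$, and
\begin{equation}\label{main.rate}
\omega(\delta)=\delta\exp\Big(\Big(\frac{\rho_X(\cF)}{\sigma}+o(1)\Big)\sqrt{\log\frac1\delta}\,\Big),\qquad\delta\to0 .
\end{equation}
Moreover, the following alternative holds.
\begin{enumerate}
\item[(i)] If $\cF$ contains no exceptional signal, then $d_I(f,g)\le C\Delta_X(f,g)$ for all $f\in\cF$ and $g\in\cB_{2M}$.
\item[(ii)] If $\cF$ contains an exceptional signal, then $\omega(\delta)/\delta\to\infty$ as $\delta\to0$.
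\end{enumerate}
\end{theorem}

In finite dimensions, Lipschitz bounds are obtained by normalizing the difference of two signals and passing to a limit, see for instance \cite{BZ}. The difficulty here is that the limit could be zero. The next lemma, proved in Appendix \ref{limit.app}, rules this out.

\begin{lemma}\label{limit.lem}
Let $X$ be a scan, and let $U_n$ and $V_n\not\equiv0$ be periodic entire functions with $U_n\to F\not\equiv0$ locally uniformly. Put $\epsilon_n=[\re(\overline{U_n}V_n)]_X$.
\begin{enumerate}
\item[(a)] Suppose that $\epsilon_n=o(\|V_n\|_{x_0})$. Then there are $\nu_n>0$ and $0\ne E\in\cE_X\cup i\R$ such that a subsequence of $V_n/\nu_n$ converges to $FE$ locally uniformly in $\Omega$, and $F^2E$ has no pole in $\overline\Omega$.
\item[(b)] Let $\rho>0$ be such that $F$ has no zero on $\ell_{x_+-\rho}\cup\ell_{x_-+\rho}$. Suppose that $V_n$ has degree at most $K_n$ and that $\epsilon_ne^{\lambda K_n\rho}=o(\|V_n\|_{x_0})$. Then the conclusion of (a) holds with locally uniform convergence in $\Omega_\rho$.
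\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main.thm}]
By compactness, $\|F\|_0$ is bounded below on $\cF$. Since $\Omega_\rho$ contains $\{|\re w|<\rho-x_*\}$, Proposition \ref{ell.prop}(ii) and Lemma \ref{zero.lem} give $\rho_X(\cF)<\infty$. We write $L=\log(1/\delta)$ and $L_n=\log(1/\delta_n)$.

\smallskip
\noindent\textbf{Step 1: Normalization.}
Let $\delta_n\to0$, $f_n\in\cF$ and $g_n\in\cB_{2M}$ satisfy $\Delta_X(f_n,g_n)\le\delta_n$. Passing to a subsequence, we have $f_n\to f\in\cF$. Fix an index $k_0$ with $F_{k_0}\ne0$, and multiply $g_n$ by a unimodular constant so that $\overline{F_{n,k_0}}G_{n,k_0}\ge0$. Along a further subsequence $g_n\to g$. Then $\Delta_X(f,g)=0$, so $g=f$ by Theorem \ref{uniq.thm} and the choice of phases.

Set $U_n=\frac12(F_n+G_n)$ and $V_n=F_n-G_n$. Then $U_n\to F$, and \eqref{polar} and Proposition \ref{basic.prop} give
\begin{equation}\label{step1}
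[\re(\overline{U_n}V_n)]_X\le C\delta_n,\qquad d_I(f_n,g_n)\le C\|V_n\|_{x_0}.
\end{equation}
The numbers $\overline{F_{n,k_0}}V_{n,k_0}$ are real. Suppose that positive multiples of $V_n$, or of $V_n^{[K_n]}$ with $K_n\to\infty$, converge on $\ell_{x_0}$ to $H=FE$ with $E\neq0$. Then $\overline{F_{k_0}}H_{k_0}$ is real, so $E$ is not an imaginary constant. Hence, whenever Lemma \ref{limit.lem} applies to one of these sequences, it produces an element of $\cE_X$.

\smallskip
\noindent\textbf{Step 2: Proof of (i).}
If the inequality fails for every $C$, there are $f_n,g_n$ and $\delta_n>0$ with $\Delta_X(f_n,g_n)\le\delta_n$ and $d_I(f_n,g_n)/\delta_n\to\infty$. As $d_I$ is bounded on $\cB_{2M}$, we have $\delta_n\to0$. By \eqref{step1}, Lemma \ref{limit.lem}(a) applies. By Step 1, it shows that the limit $f\in\cF$ is exceptional, a contradiction.

\smallskip
\noindent\textbf{Step 3: The upper bound in \eqref{main.rate}.}
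Suppose that for some $\rho'>\rho_X(\cF)$ there are sequences as in Step 1 with
\[
d_I(f_n,g_n)\ge\delta_ne^{\rho'\sqrt{L_n}/\sigma}.
\]
Choose $\rho\in(\rho_X(\cF),\rho')$ such that $F$ has no zero on $\ell_{x_+-\rho}\cup\ell_{x_-+\rho}$. Put
\[
K_n=\big\lceil(2\sigma\sqrt{L_n}+x_*)/\beta\big\rceil,\qquad \widetilde V_n=V_n^{[K_n]} .
\]
By \eqref{tail}, $|V_n-\widetilde V_n|\le C\delta_n$ on $\overline\Omega$. So for large $n$, \eqref{step1} yields
\[
[\re(\overline{U_n}\widetilde V_n)]_X\le C\delta_n,\qquad
\|\widetilde V_n\|_{x_0}\ge C^{-1}\delta_ne^{\rho'\sqrt{L_n}/\sigma}.
\]
Also $e^{\lambda K_n\rho}\le Ce^{\rho\sqrt{L_n}/\sigma}$. Thus Lemma \ref{limit.lem}(b) applies to $\widetilde V_n$. It gives $E\in\cE_X$ such that $FE$ has no pole in $\Omega_\rho$. Hence $\rho_X(f)\ge\rho>\rho_X(\cF)$, which is impossible.

\smallskip
\noindent\textbf{Step 4: Perturbations in an exceptional direction.}
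Let $f\in\cF$ and $E\in\cE_X$ be such that $H=FE$ has no pole in $\Omega$. We expand $H$ in $\Omega$. Since $H\notin\C F$, Proposition \ref{basic.prop}(iii) shows that $\cT H$ has positive distance from $\C f$ in $L^\infty(I)$. So there is $\theta>0$ with the following property. If $V$ has finite degree and $\|V-H\|_{x_0}$ is small enough, then for every $\epsilon>0$ the signal $g=f+\epsilon\cT V$ satisfies
\begin{equation}\label{far}
d_I(f,g)\ge\epsilon\dist_{L^\infty(I)}(\cT V,\C f)\ge\theta\epsilon .
\end{equation}
For this signal,
\begin{equation}\label{expand}
|G|^2-|F|^2=2\epsilon\re(\overline FV)+\epsilon^2|V|^2 .
\end{equation}
Note that $\re(\overline FH)=|F|^2\re E=0$ on $\ell_x$, away from poles, for each $x\in X$.

\smallskip
\noindent\textbf{Step 5: The lower bound in \eqref{main.rate}.}
Taking $g=(1-\epsilon)f$ shows that $\omega(\delta)\ge\delta/C$ for small $\delta$. This settles the case $\rho_X(\cF)=0$. Otherwise let $0<\rho<\rho_X(\cF)$, and choose $f$ and $E$ in Step 4 so that $H$ has no pole in $\overline{\Omega_\rho}$. For small $\delta$ and a constant $\theta'>0$, take
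\[
K=\big\lfloor(2\sigma\sqrt L-x_*-\rho)/\beta\big\rfloor,\qquad V=H^{[K]},\qquad \epsilon=\theta'\delta e^{\lambda K\rho}.
\]
Then $\epsilon$ is comparable to $\theta'\delta e^{\rho\sqrt L/\sigma}$, and in particular $\epsilon^2=o(\delta)$. By \eqref{cauchy} on $\ell_{x_0}$, the coefficients of the signal $\epsilon\cT V$ are at most
\[
C\theta'\delta\exp\Big(\frac{2\beta K\rho+2\beta Kx_*+\beta^2K^2}{4\sigma^2}\Big)
\le C\theta'\delta\exp\Big(\frac{(\beta K+x_*+\rho)^2}{4\sigma^2}\Big)\le C\theta' .
\]
By \eqref{cauchy} on the boundary lines of $\Omega_\rho$, we have $|V-H|\le Ce^{-\lambda K\rho}$ on $\overline\Omega$. Hence \eqref{expand} gives
\begin{equation}\label{pointwise}
\big||G|^2-|F|^2\big|\le C(\theta'\delta+\epsilon^2)\quad\text{on }\ell_x,\qquad x\in X .
\end{equation}
The constants $C$ here do not depend on $\theta'$. We fix $\theta'$ so small that $g\in\cB_{2M}$ and $\Delta_X(f,g)\le\delta$ for all small $\delta$. Then \eqref{far} gives $\omega(\delta)\ge C^{-1}\delta e^{\rho\sqrt L/\sigma}$. Letting $\rho\uparrow\rho_X(\cF)$ completes the proof of \eqref{main.rate}.

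\smallskip
\noindent\textbf{Step 6: Proof of (ii).}
Let $f\in\cF$ be exceptional, with corresponding $E$ and $H=FE$. Split the expansion of $H$ as $H_++H_-$, where $H_+$ contains the terms with $k\ge0$. Then $H_+$ is holomorphic for $\re w<x_+$, and $H_-$ is holomorphic for $\re w>x_-$. For small $\eta>0$, the function
\[
H_\eta(w)=H_+(w-\eta)+H_-(w+\eta)
\]
is holomorphic near $\overline\Omega$.

Near $\ell_{x_+}$ the function $H_+=H-H_-$ is meromorphic. Since $FH=F^2E$ has no pole on this line, a pole $z\in\ell_{x_+}$ of $H_+$ has order at most $\ord_zF$. Moreover, $|w-\eta-z|\ge|w-z|$ for $w\in\ell_{x_+}$. Therefore $|FH_\eta|$ is bounded on $\ell_{x_+}$ uniformly in $\eta$. The same holds on $\ell_{x_-}$, and $H_\eta\to H$ uniformly on each line inside $\Omega$. By dominated convergence, $[\re(\overline FH_\eta)]_X\to0$ as $\eta\to0$.

Given $\mu>0$, a partial sum $V$ of a suitable $H_\eta$ therefore satisfies both \eqref{far} and $[\re(\overline FV)]_X\le\mu$. For this fixed $V$ and all small $\epsilon$, we have $g\in\cB_{2M}$, and \eqref{expand} gives $\Delta_X(f,g)\le C\mu\epsilon$ with $C$ independent of $\mu$. Thus $\liminf_{\delta\to0}\omega(\delta)/\delta\ge\theta/(C\mu)$. As $\mu$ is arbitrary, (ii) follows.
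\end{proof}

For the smallest scans the theorem becomes explicit.

\begin{corollary}\label{two.cor}
\leavevmode
\begin{enumerate}
\item[(i)] Let $X=\{x_-,x_+\}$ with $0<x_+-x_-<\beta$, and let $\cF=\{f\}$ with $0\ne f\in\cB_M$. Then $\omega(\delta)=O(\delta)$ if and only if $\cM_f$ has no zero in $[x_-,x_+]\times\R$.
\item[(ii)] In the setting of (i), suppose that $F$ has zeros in $\Omega$ and none on $\partial\Omega$, and that no mirror image in $\ell_{x_-}$ or $\ell_{x_+}$ of a zero in $\Omega$ is again a zero. Then
\[
\rho_X(f)=\max\{\dist(z,\partial\Omega):\ z\in\Omega,\ F(z)=0\}.
\]
\item[(iii)] If $X$ consists of three points whose two gaps have an irrational ratio, then $\omega(\delta)=O(\delta)$ for every nonempty compact $\cF\subset\cB_M\setminus\{0\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For two positions, each $\Gamma$-orbit meets $\overline\Omega$ in exactly one point modulo $2\pi i/\lambda$. So every $E\in\cE_X$ has a pole in $\overline\Omega$, and $f$ is not exceptional if $F$ has no zero there. Conversely, let $F(z)=0$ with $z\in\overline\Omega$. Take $m=\mathbf 1_{\Gamma z}$ if $z\in\Omega$, and $m=2\cdot\mathbf 1_{\Gamma z}$ if $z\in\partial\Omega$. In both cases $\deg m=2$, and the function given by Proposition \ref{ell.prop}(iii) shows that $f$ is exceptional. This proves (i).

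Under the hypotheses of (ii), a zero $z\in\Omega$ has $m_\rho(z)\ge1$ exactly when $\rho\le\dist(z,\partial\Omega)$, and $m_\rho$ vanishes outside the orbits of these zeros. So (ii) follows from \eqref{depth.formula}. In (iii) the step is $0$, so no signal is exceptional.
\end{proof}

As an example, take the positive signal $f=\varphi+e^{\beta^2/(8\sigma^2)}\varphi(\cdot-\beta)$. Here $F(w)=1+e^{\lambda(w-\beta/4)}$ has the single zero $\beta/4+\pi i/\lambda$. For $X=\{0,\frac\beta2\}$ we obtain
\[
\omega(\delta)=\delta\exp\Big(\big(\tfrac{\beta}{4\sigma}+o(1)\big)\sqrt{\log(1/\delta)}\Big).
\]
If the position $-\frac\beta2$ is added, then $\Omega$ contains the mirror image $-\beta/4+\pi i/\lambda$, at which $F\ne0$. The signal is then no longer exceptional, and $\omega(\delta)=O(\delta)$.

\section{Robust reconstruction: the optimal scan length and number of samples}\label{robust.sec}

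We return to the sampling conditions of \cite{CWX,GL}. We first find the shortest equispaced scan that allows an error linear in the noise, and then count the samples needed for a given accuracy. For $r>0$ and $M\ge\gamma>0$ we work with the nonempty compact class
\[
\cF_{M,\gamma}=\Big\{f\in\cB_M:\ \max_{|t|\le r}|f(t)|\ge\gamma\Big\}.
\]
It contains every $f\in\cB_M$ that satisfies the anchor condition of those papers on an interval $[-s,s]$, which we use in the following form.

\smallskip
\noindent\textbf{Condition $(\mathbf P)$.} There are points $-s=p_1<\dots<p_J=s$ with $|f(p_j)|\ge\gamma$ and with consecutive gaps at most $r$.

\subsection{The threshold for the scan length}

\begin{theorem}\label{thr.thm}
Let $0<\alpha<\beta$ and $r>0$. There is $C_1=C_1(\sigma,\beta,\alpha,r)$ with the following property. Let $M\ge\gamma>0$ and
\[
R_*=\kappa_\alpha\sqrt{\log(M/\gamma)} .
\]
Let $X\subset\alpha\Z$ be a scan with step $\alpha$ and $x_\pm=\pm R$, and let $I$ be any compact interval of positive length.
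\begin{enumerate}
\item[(i)] If $R>R_*+C_1$, then no signal in $\cF_{M,\gamma}$ is exceptional. Hence $d_I(f,g)\le C\Delta_X(f,g)$ for all $f\in\cF_{M,\gamma}$ and $g\in\cB_{2M}$.
\item[(ii)] If $R<R_*-C_1$, then \eqref{main.rate} holds for $\cF_{M,\gamma}$ with
\[
0<R_*-R-C_1\le\rho_X(\cF_{M,\gamma})\le R_*-R+C_1 .
\]
Moreover, some $f\in\cB_{M/2}$ with $f(t)\ge2\gamma$ for all $t\in\R$ has $\rho_X(f)\ge R_*-R-C_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, constants depend only on $\sigma,\beta,\alpha,r$.

\smallskip
\noindent\textbf{Step 1: The upper bound on the depth.}
For $f\in\cF_{M,\gamma}$, Proposition \ref{basic.prop}(iii) gives $\gamma\le C\|F\|_0$. If $f$ is exceptional, Lemma \ref{zero.lem} therefore yields $R+\rho_X(f)\le R_*+C$. Together with Theorem \ref{main.thm}, this proves (i) and the upper bound in (ii).

\smallskip
\noindent\textbf{Step 2: A positive signal with many equispaced zeros.}
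For an integer $n\ge1$ define
\[
\Pi(w)=\prod_{j=1}^n\big(1+e^{\lambda(w-\alpha(j-\frac12))}\big)\big(1+e^{-\lambda(w+\alpha(j-\frac12))}\big),\qquad
\Theta(w)=\sum_{j\in\Z}e^{-\frac{\beta^2(j^2+2n|j|)}{4\sigma^2}}e^{\lambda jw}.
\]
Let $F=\gamma'\Pi\Theta$ with $\gamma'=2\gamma/\varphi(\beta/2)$. The factor $\Pi$ supplies the zeros, and $\Theta$ keeps the signal away from zero at infinity. Both are even and have nonnegative coefficients, so $\|F\|_x=F(|x|)$.

Let $x\ge0$. We use $1+e^{y}\le e^{\max(y,0)}\exp(e^{-|y|})$ in each factor of $\Pi$. Since the sum $\sum_{j\in\Z}e^{-\lambda|x-\alpha(j-1/2)|}$ is bounded in $x$, we get
\[
\Pi(x)\le C\exp\Big(\frac{2\beta kx-\alpha\beta k^2}{4\sigma^2}\Big),
\]
where $k$ is the number of $j\in\{1,\dots,n\}$ with $\alpha(j-\frac12)\le x$. Write $x=x'+v$ with $x'=\min\{x,\beta n\}$. Then
\[
\Theta(x)\le\sum_{j\in\Z}\exp\Big(\frac{2\beta|j|v-\beta^2j^2}{4\sigma^2}\Big)\le2C_0e^{v^2/(4\sigma^2)} .
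\]
If $v>0$, then $x'=\beta n\ge\beta k$. Consequently
\[
2\beta kx-\alpha\beta k^2+v^2-x^2=(2\beta kx'-x'^2)-\alpha\beta k^2+2v(\beta k-x')\le\beta(\beta-\alpha)n^2 .
\]
By Proposition \ref{basic.prop}(ii), $F$ is attached to a signal $f$ with
\begin{equation}\label{ex.bound}
\|c\|_\infty\le C_2\gamma\exp\Big(\frac{\beta(\beta-\alpha)n^2}{4\sigma^2}\Big)=C_2\gamma\,e^{(\alpha n/\kappa_\alpha)^2},
\end{equation}
where $C_2\ge1$ does not depend on $n$.

Next we bound the coefficients from below. For $0\le k\le n$, one term in the expansion of $\Pi$ gives $\Pi_k\ge e^{-\alpha\beta k^2/(4\sigma^2)}\ge e^{-\beta^2k^2/(4\sigma^2)}$. Also $\Theta_0=1$, and $\Pi_n\Theta_j\ge e^{-\beta^2(n+j)^2/(4\sigma^2)}$ for $j\ge0$. Hence $c_k\ge\gamma'$ for all $k\in\Z$. It follows that $f\ge\gamma'\varphi(\beta/2)=2\gamma$ on $\R$.

\smallskip
\noindent\textbf{Step 3: The depth of this signal.}
Put $C_3=\kappa_\alpha\sqrt{\log(2C_2)}$ and take $C_1\ge C_3+\alpha$. In case (ii), $n=\lfloor(R_*-C_3)/\alpha\rfloor$ is at least $1$, and $(\alpha n)^2+C_3^2\le R_*^2$. So \eqref{ex.bound} gives $f\in\cB_{M/2}$.

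The indicator function of $\alpha(\Z+\frac12)+\frac{2\pi i}{\lambda}(\Z+\frac12)$ is a symmetric divisor of degree $2$. Let $E\in\cE_X$ have its pole orders bounded by this divisor. The zeros of $\Pi$ cancel all poles of $E$ in $\{|\re w|<\alpha n\}$. Therefore $\rho_X(f)\ge\alpha n-R\ge R_*-R-C_1$.
\end{proof}

For $\alpha=\beta/2$ we have $\kappa_\alpha=\sqrt2\sigma$, and $R=\beta N/2$ gives the threshold \eqref{intro.thr}. The three positions $\frac\beta2\{-N,-N+1,N\}$ have the same step and endpoints as $\frac\beta2\{-N,\dots,N\}$, so they have the same threshold and the same depth.

\begin{remark}[Comparison with \cite{CWX}]
The robustness theorem \cite[Theorem 5.4]{CWX} uses samples on $\frac\beta2\{-N,\dots,N\}\times h\Z$ with finitely many frequencies. It gives an error linear in the noise level $\max_nh\sum_k|\eta_{n,k}|$, provided the sampling grid, and in particular $N$, grows as this level decreases. For fixed $N$ below the threshold, no algorithm has such a guarantee.

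To see this, let $f$ be the signal in Theorem \ref{thr.thm}(ii), let $0<\rho<\rho_X(f)$, and let $I=[-s,s]$. Apply Step 5 of the proof of Theorem \ref{main.thm} to $\{f\}\subset\cB_{M/2}$. The resulting signals $g\in\cB_M$ tend to $f$ uniformly on $I$ as $\delta\to0$. So for small $\delta$, every point of $I$ is an anchor for both signals. By \eqref{M.formula} and \eqref{pointwise},
\[
h\sum_{k\in\Z}|\cM_f(x,hk)-\cM_g(x,hk)|\le C\delta,\qquad x\in X,\quad 0<h\le1 .
\]
The exact samples of $g$ are thus samples of $f$ with noise level $C\delta$. Any output computed from them has error at least $\frac12d_I(f,g)\ge C^{-1}\delta e^{\rho\sqrt{\log(1/\delta)}/\sigma}$ for one of the two signals.
\end{remark}

\begin{remark}
The algorithms of \cite{CWX,GL} begin by computing $|f|^2$ linearly from the data, and this step does require a growing scan. By \eqref{M.formula}, the measurements on $X\times\R$ of the signals $\varphi(\cdot-\beta k)$, $k\in\Z$, span a space of dimension at most $\#X$. Their squared moduli are linearly independent on $I$. So no linear map recovers $|f|^2$ on $I$ from a finite scan for all $f$.
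\end{remark}

The constant in Theorem \ref{thr.thm}(i) depends on $I$. If the scan covers the interval, it grows at most linearly in the length, as in \cite[Theorem 4.2]{CWX}, and no position outside the interval is needed.

\begin{corollary}
There are $s_0$ and $C$, depending only on $\sigma,\beta,r,M,\gamma$, such that the following holds for $s\ge s_0$. If $f\in\cB_M$ satisfies Condition $(\mathbf P)$ and $g\in\cB_{2M}$, then
\[
d_{[-s,s]}(f,g)\le Cs\,\Delta_{\frac\beta2\Z\cap[-s,s]}(f,g).
\]
\end{corollary}

\begin{proof}
Write $\Delta$ for the last factor. Fix $R=\beta N/2$ as in Theorem \ref{thr.thm}(i) with $\alpha=\beta/2$. Put $s_0=R$ and $I=[-R-r-\beta,R+r+\beta]$. For each integer $m$ with $|\beta m|\le s-R$, the translate $f(\cdot+\beta m)$ lies in $\cF_{M,\gamma}$. By \eqref{M.formula}, translating both signals and the scan by $\beta m$ does not change $\Delta_X$. So there are $\tau_m\in\T$ with $\|\tau_mf-g\|_{L^\infty(\beta m+I)}\le C\Delta$. Consecutive intervals $\beta m+I$ share an anchor, whence $|\tau_{m+1}-\tau_m|\le2C\Delta/\gamma$. These intervals cover $[-s,s]$, and $|f|\le C_0M$. Summing the phase increments from $m=0$, as in \cite{CWX,GL}, proves the claim.
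\end{proof}

\subsection{The optimal number of samples}

\begin{theorem}\label{sample.thm}
Fix $r>0$, $M\ge\gamma>0$ and a compact interval $I$ of positive length.
\begin{enumerate}
\item[(i)] Let $X$ be a scan as in Corollary \ref{two.cor}(iii) or Theorem \ref{thr.thm}(i). For an integer $K\ge1$ put
\[
\xi_{x,j}=ax+\frac{2bj}{\beta(2K+1)},\qquad x\in X,\quad |j|\le K .
\]
Then for all $f\in\cF_{M,\gamma}$ and $g\in\cB_{2M}$,
\[
d_I(f,g)\le C\Big(b\max_{x,j}|\cM_f(x,\xi_{x,j})-\cM_g(x,\xi_{x,j})|+e^{-\frac{\beta^2K^2}{8\sigma^2}}\Big),
\]
with $C$ independent of $K$ and $\mathbf A$.
\item[(ii)] For any $n\ge1$ points of $\R^2$, there are $f,g\in\cF_{M,\gamma}$ such that $\cM_f=\cM_g$ at these points and $d_I(f,g)\ge e^{-Cn^2}$. Here $C$ is independent of $n$, of the points and of $\mathbf A$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix $x\in X$ and let $\Phi(y)=|F(x+iy)|^2-|G(x+iy)|^2$. Its $l$-th Fourier coefficient is bounded by
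\[
5M^2e^{\frac{x^2}{2\sigma^2}}\sum_{k\in\Z}\exp\Big(-\frac{(\beta(k+l)-x)^2+(\beta k-x)^2}{4\sigma^2}\Big)\le Ce^{-\frac{\beta^2l^2}{8\sigma^2}} .
\]
So $\Phi$ differs uniformly by at most $Ce^{-\beta^2K^2/(8\sigma^2)}$ from a trigonometric polynomial of degree $K$. Under \eqref{M.formula}, the frequencies $\xi_{x,j}$ correspond to $2K+1$ equispaced points of one period. They have $|u|\le1/\beta$, so the Gaussian factor is bounded below at them. By the discrete Parseval identity, the mean square of the polynomial equals its mean square over these points. Hence $[\,|F|^2-|G|^2]_X$ is bounded by the right side of the claimed inequality. Proposition \ref{basic.prop}(i) and Theorem \ref{main.thm}(i) finish the proof.

(ii) Let $f=M\varphi$. Consider $v=\sum_{k=1}^{n+2}v_k\varphi(\cdot-\beta k)$. The conditions that $v(0)=0$ and that $S^{\mathbf A}_{\check\varphi}v$ vanish at the given points are $n+1$ homogeneous linear equations. So they have a solution with $\max_k|v_k|=M$. Then $g=f+v\in\cF_{M,\gamma}$ has the same samples as $f$.

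For $\tau\in\T$ we have $(f-\tau g)(t)=\varphi(t)q(e^{\beta t/\sigma^2})$, where $q$ is a polynomial of degree at most $n+2$ with a coefficient of modulus at least $Me^{-\beta^2(n+2)^2/(2\sigma^2)}$. By the Bernstein--Walsh inequality, the maximum of $|q|$ on the unit circle is at most $C^{n+2}$ times its maximum on the interval $\{e^{\beta t/\sigma^2}:t\in I\}$. The maximum on the circle dominates every coefficient, so $d_I(f,g)\ge e^{-Cn^2}$.
\end{proof}

Suppose that the samples in (i) are known up to an error $\delta/b$. Then any $g\in\cB_M$ that fits them within this error satisfies $d_I(f,g)\le C(\delta+e^{-\beta^2K^2/(8\sigma^2)})$. With three window positions this takes $3(2K+1)$ samples. In combination with (ii), the least number of exact phaseless samples that determines every $f\in\cF_{M,\gamma}$ on $I$ to accuracy $\varepsilon$ has order $\sqrt{\log(1/\varepsilon)}$ as $\varepsilon\to0$.

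\appendix

\section{Proofs of some results}\label{app}

\subsection{Proof of Proposition \ref{basic.prop}}\label{basic.app}
(i) Up to a unimodular factor, $S^{\mathbf A}_{\check\varphi}f(x,\xi)$ equals $b^{-1/2}\int f(t)\varphi(t-x)e^{-2\pi iut}\,dt$. Summing the identity
\[
\int_\R\varphi(t-\beta k)\varphi(t-x)e^{-2\pi iut}\,dt
=\sigma\sqrt\pi\,e^{-\frac{(x-\beta k)^2}{4\sigma^2}}e^{-\pi^2\sigma^2u^2}e^{-\pi iu(x+\beta k)}
\]
against $c_k$ gives \eqref{M.formula}. We have $d\xi=b\,du$, and $F(x-2\pi i\sigma^2u)$ has period $2/\beta$ in $u$. The $2/\beta$-periodization of $e^{-2\pi^2\sigma^2u^2}$ is continuous and positive. This proves the claims about $\Delta_X$.

(ii) On $\ell_x$, the $k$-th term of $F$ has modulus $|c_k|\exp\big((x^2-(x-\beta k)^2)/(4\sigma^2)\big)$. This gives the first bound. For $|k|=K+j$ with $j\ge1$, we have $(x-\beta k)^2\ge(\beta K-x_*)^2+\beta^2j^2$, which gives \eqref{tail}. The converse is \eqref{cauchy} with $x=\beta k$.

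(iii) The bound follows by inserting \eqref{cauchy} into \eqref{T.def}. The last sum in \eqref{T.def} is a Laurent series in $e^{\beta t/\sigma^2}$ that converges on $\C\setminus\{0\}$. If it vanishes on an interval, all its coefficients vanish. \qed

\subsection{Proof of Proposition \ref{ell.prop}}\label{ell.app}
Repeated Schwarz reflection, starting with the two boundary lines of $\Omega$, proves (i).

For (ii), let $E\in\cE_X$ and $x\in X$. The identity $E(2x-\overline w)=-\overline{E(w)}$ holds on $\ell_x$, hence everywhere. Combining two such identities shows that $2(x-x')$ is a period of $E$ for all $x,x'\in X$. A nonconstant meromorphic function cannot have a dense group of real periods, so $\alpha>0$ and $2\alpha$ is a period. Conversely, the period $2\alpha$ and the identity for $x_-$ imply the identity for every $x\in x_-+\alpha\Z$. This gives the description of $\cE_X$ and the invariance of the pole orders.

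For (iii) we use the Riemann--Roch theorem in genus one: the elliptic functions with pole orders bounded by $m$ form a complex vector space of dimension $\max\{1,\deg m\}$. If $\deg m\le1$, this space contains only constants. If $\deg m\ge2$, consider its antilinear involution $E(w)\mapsto-\overline{E(2x_--\overline w)}$. The fixed points of an antilinear involution span the space over $\C$. So one of them is nonconstant, and it lies in $\cE_X$ by (ii). \qed

\subsection{Proof of Lemma \ref{zero.lem}}\label{zero.app}
We may assume $R>0$. Choose the integer $m\ge0$ with $2\alpha m<R\le2\alpha(m+1)$. A nonconstant elliptic function has at least two poles in each period rectangle. So for $1\le j\le m$, the function $F$ has at least two zeros in each of the strips
\[
2\alpha(j-1)<\re w\le2\alpha j\qquad\text{and}\qquad -2\alpha j<\re w\le-2\alpha(j-1).
\]
Select two from each strip. Call those on the right $z_1,\dots,z_{2m}$ and those on the left $z'_1,\dots,z'_{2m}$. Put
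\[
\Pi(w)=\prod_{i=1}^{2m}\big(1-e^{\lambda(w-z_i)}\big)\big(1-e^{\lambda(z'_i-w)}\big).
\]
Then $F/\Pi$ is entire and periodic, and $\|\Pi\|_0\le\prod_{j\ge0}(1+e^{-2\lambda\alpha j})^4\le C$.

Let $T=2\beta m+1\ge2\alpha m+1$. For $w\in\ell_T$,
\[
|1-e^{\lambda(w-z_i)}|\ge e^{\lambda(T-\re z_i)}\big(1-e^{-\lambda(T-\re z_i)}\big),\qquad
|1-e^{\lambda(z_i'-w)}|\ge1-e^{-\lambda(T-\re z_i')} .
\]
Multiplying these bounds gives
\[
|\Pi(w)|\ge\prod_{j\ge0}\big(1-e^{-\lambda(1+2\alpha j)}\big)^4\exp\Big(2\lambda\sum_{j=1}^m(T-2\alpha j)\Big)
\ge C^{-1}e^{2\lambda(mT-\alpha m(m+1))}.
\]
The same bound holds on $\ell_{-T}$. The maximum principle for $F/\Pi$ and Proposition \ref{basic.prop}(ii) now yield
\[
\frac{\|F\|_0}{C_0M}\le C\exp\Big(\frac{T^2-4\beta mT+4\alpha\beta m(m+1)}{4\sigma^2}\Big)
=C\exp\Big(\frac{1-4\beta(\beta-\alpha)m^2+4\alpha\beta m}{4\sigma^2}\Big).
\]
Thus $\beta(\beta-\alpha)m^2-\alpha\beta m\le\sigma^2\log(C_0M/\|F\|_0)+C$, and so
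\[
m\le\sigma\sqrt{\frac{\log(C_0M/\|F\|_0)}{\beta(\beta-\alpha)}}+C .
\]
The lemma follows from $R\le2\alpha(m+1)$. \qed

\subsection{Proof of Lemma \ref{limit.lem}}\label{limit.app}
We argue at the line $\ell_{x_+}$. The line $\ell_{x_-}$ is handled by the substitution $w\mapsto-w$. The hypotheses are unchanged when $V_n$ is multiplied by a positive number.

\smallskip
\noindent\textbf{Step 1: An approximate reflection principle.}
Let $D>0$ be such that $F$ has no zero on the boundary of $\Sigma=\{|\re w-x_+|\le D\}$. Let $z_1,\dots,z_m$ be the zeros of $F$ in $\Sigma$. By Hurwitz's theorem, for large $n$ the zeros of $U_n$ in $\Sigma$ can be listed as $z_{n,1},\dots,z_{n,m}$ with $z_{n,j}\to z_j$. Define
\[
\Pi_n(w)=\prod_{j=1}^m\big(1-e^{\lambda(w-z_{n,j})}\big),\qquad
\Pi_n^*(w)=\overline{\Pi_n(2x_+-\overline w)},\qquad
Q_n=\frac{U_n}{\Pi_n},\qquad \Psi_n=\frac{\Pi_n^*}{Q_n}.
\]
Define $\Pi,\Pi^*,Q,\Psi$ from $F$ in the same way. The entire functions $Q_n$ converge to $Q$ uniformly on $\partial\Sigma$, hence on $\Sigma$, and $Q$ has no zero in $\Sigma$. So $\Psi_n\to\Psi$ uniformly on $\Sigma$.

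The function $W_n=\Psi_nV_n$ is holomorphic near $\Sigma$. Write
\[
W_n(w)=\sum_{k\in\Z}A_{n,k}e^{\lambda k(w-x_+)} .
\]
On $\ell_{x_+}$ we have $\Pi_n^*=\overline{\Pi_n}$, and therefore $\re W_n=\re(\overline{U_n}V_n)/|Q_n|^2$. Taking Fourier coefficients on this line gives
\begin{equation}\label{reflect}
|A_{n,k}+\overline{A_{n,-k}}|\le C\epsilon_n,\qquad k\in\Z .
\end{equation}
Put $\eta_n=\|V_n\|_{x_+-D}$. From \eqref{cauchy} on $\ell_{x_+-D}$ and \eqref{reflect}, we obtain
\begin{equation}\label{coeff}
|A_{n,-k}|\le C\eta_ne^{-\lambda kD},\qquad |A_{n,k}|\le C\eta_ne^{-\lambda kD}+C\epsilon_n,\qquad k\ge0 .
\end{equation}

\smallskip
\noindent\textbf{Step 2: Proof of (a).}
Choose $D<\frac12(x_+-x_-)$ so small that every zero of $F$ within distance $D$ of $\partial\Omega$ lies on $\partial\Omega$. Let $\nu_n$ be the maximum of $|V_n|$ on $\{x_-+D\le\re w\le x_+-D\}$, and rescale so that $\nu_n=1$. Then $\eta_n\le1$ and $\epsilon_n\to0$.

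By \eqref{coeff}, the sequence $W_n$ is locally bounded in $\{x_+-D<\re w<x_+\}$. The function $\Psi$ has no zero there, because $\Pi^*$ has the same zeros as $\Pi$ and they all lie on $\ell_{x_+}$. So $V_n$ is locally bounded in this strip, and likewise in the corresponding strip at $x_-$. By the maximum principle it is locally bounded in $\Omega$. A subsequence converges locally uniformly in $\Omega$ to a function $H$, and $H\ne0$ because $\nu_n=1$.

The coefficients $A_k=\lim_nA_{n,k}$ of $W=\Psi H$ satisfy $|A_k|\le Ce^{-\lambda|k|D}$ and $A_k=-\overline{A_{-k}}$. Hence $W$ extends holomorphically to the interior of $\Sigma$ and is purely imaginary on $\ell_{x_+}$. Put $E=H/F$. Then
\[
E=\frac{W}{\Pi\,\Pi^*},\qquad F^2E=Q^2W\frac{\Pi}{\Pi^*} .
\]
Since $\Pi\,\Pi^*=|\Pi|^2$ on $\ell_{x_+}$, the function $E$ extends meromorphically across this line and is purely imaginary on it. The quotient $\Pi/\Pi^*$ has no pole, so $F^2E$ has no pole on the line. The same holds at $\ell_{x_-}$. For the remaining $x\in X$, we have $\re(\overline FH)=0$ on $\ell_x$ because $\epsilon_n\to0$. Proposition \ref{ell.prop}(i) now gives $E\in\cE_X\cup i\R$.

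\smallskip
\noindent\textbf{Step 3: Proof of (b).}
Let $\nu_n=\sup_{\Omega_\rho}|V_n|$, and rescale so that $\nu_n=1$. Then $\epsilon_ne^{\lambda K_n\rho}\to0$. A subsequence of $V_n$ converges locally uniformly in $\Omega_\rho$ to a function $H$ with $\re(\overline FH)=0$ on $\ell_x$ for all $x\in X$. By Proposition \ref{ell.prop}(i), it remains to show that $H\ne0$.

Suppose that $H=0$. By the maximum principle and symmetry, we may assume along a subsequence that $\|V_n\|_{x_++\rho}=1$. Apply Step 1 with some $D$ such that
\[
\rho<D<\rho+x_+-x_- .
\]
Then $\ell_{x_+-D}\subset\Omega_\rho$, so $\eta_n\to0$. Since $F$ has no zero on $\ell_{x_+-\rho}$, the function $\Psi$ has no zero on $\ell_{x_++\rho}$. Hence, for large $n$,
\begin{equation}\label{W.lower}
\|W_n\|_{x_++\rho}\ge C^{-1}.
\end{equation}

The function $e^{-\lambda K_nw}V_n(w)$ is a polynomial in $e^{-\lambda w}$. The maximum principle therefore gives $\|V_n\|_{x_++D}\le e^{\lambda K_n(D-\rho)}$. From \eqref{cauchy} on $\ell_{x_++D}$ we get
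\begin{equation}\label{high}
|A_{n,k}|e^{\lambda k\rho}\le Ce^{-\lambda(k-K_n)(D-\rho)} .
\end{equation}
Fix an integer $j\ge1$. We use \eqref{coeff} for the indices $k\le K_n+j$ and \eqref{high} for $k>K_n+j$. This gives
\[
\|W_n\|_{x_++\rho}\le\sum_{k\in\Z}|A_{n,k}|e^{\lambda k\rho}
\le C\eta_n+C\epsilon_ne^{\lambda(K_n+j)\rho}+Ce^{-\lambda j(D-\rho)},
\]
with $C$ independent of $n$ and $j$. Letting first $n\to\infty$ and then $j\to\infty$ contradicts \eqref{W.lower}. \qed

\end{document}
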